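\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definitions}{\bf Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Lev}{\operatorname{Lev}}

\title[Leverage with many factors]
{The Leverage of Risk-Sensitive Optimal Portfolios with Many Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} We study how much leverage an optimal risk-sensitive
portfolio can require in Nagai's model with $n$ factors and horizon
$T$. Leverage means the supremum of the volatility of wealth. We
assume that the factor covariance is the identity, and that the
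oscillation of the interest rate, the market price of risk, the
factor drift and the Lipschitz constant of the squared correlation
matrix are at most one. Let $N=\min(n,T)$, let $\theta>0$ be the risk
parameter, and let $\varrho\in(0,1]$ bound the correlation between
returns and factors. Over all such markets, the largest optimal
leverage is $N^{\varrho\sqrt{\theta/(\theta+2)}}$, up to a power of
$\ln N$. It has order $\ln^2N$ when the correlations are constant,
and is asymptotic to an explicit multiple of $\ln N$ when only the
interest rate varies. The first two rates, with $N=n$, also give the
worst-case leverage needed for optimality over an infinite horizon.
The same proofs show that the best constant in $|\nabla f|\le Cf$,
for positive $f\in C^2(\R^n)$ with $0\le\Delta f\le f$, is
$\ln n+O(\ln\ln n)$.\par
{\bf Key words.} Risk-sensitive control, hedging demand, gradient
estimates, high dimension.\par
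{\bf AMS 2020 subject classification.} 91G10, 93E20, 35K55, 35B45,
35J10.

\section{Introduction}

In this paper we ask how large the positions of an optimal investor
can become when the market is driven by many economic factors. Since
Merton \cite{merton} it has been known that such an investor holds a
myopic portfolio together with a hedge against movements of the
factors. Bielecki and Pliska \cite{bp1} studied a linear factor model
under the risk-sensitive criterion. In \cite{bp2} they allowed returns
to be correlated with the factors, as the returns of bonds are. It is
this correlation that creates the hedge. Nagai \cite{nagai} treated
nonlinear models, and later accounts of long run optimality include
\cite{gr,puh}.

Goel and Suresh Kumar \cite{gs} considered Nagai's model with bounded
coefficients. The hedge is a multiple of the gradient of the value
function $u$, and their analysis rests on an estimate of the form
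\begin{equation}\label{bern}
|\nabla u|^2-k\,|\partial_tu|\le K_n\,
\big(1+\text{norms of the coefficients and their gradients}\big),
\end{equation}
see \cite[Lemma 4.1]{gs} and \cite{nagai}. In their appendix they
deduce that the feedback obtained from the ergodic equation is
bounded. The constant $K_n$ depends on the number $n$ of factors. The
myopic portfolio has a bound that does not involve $n$, so one may
hope to remove $n$ from (\ref{bern}) as well.

We show that this is impossible, and for constant factor volatility we
find the true dependence on $n$. Put $N=\min(n,T)$ and
$\beta=\varrho\sqrt{\theta/(\theta+2)}$. Under the bounds
(\ref{class}) below, which do not depend on $n$, the largest leverage
of an optimal strategy is as follows for large $N$.
\begin{itemize}
\item[(i)] In general it lies between $cN^\beta/\ln^{16}N$ and
$CN^\beta$.
\item[(ii)] If the correlations are constant, it lies between
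$c\ln^2N$ and $C\ln^2N$.
\item[(iii)] If the factor drift and the market price of risk are also
constant, it equals
\[
\frac{2\beta}{\sqrt{(\theta+2)(1-\beta^2)}}\,\ln N+O(\ln\ln N).
\]
\end{itemize}
The examples have two risky securities, no risk premium, and
coefficients with Lipschitz constants at most one. The rates (i) and
(ii), with $N=n$, persist over an infinite horizon. There the lower
bounds apply to every optimal strategy in a market with exponentially
ergodic factors.

Estimates like (\ref{bern}) go back to Cheng and Yau \cite{cy} and Li
and Yau \cite{ly}. Their method differentiates the coefficients and
uses $|D^2u|^2\ge(\Delta u)^2/n$, which brings powers of $n$ into the
constants. The estimates of Hamilton \cite{ham} and Ruan \cite{ruan}
for linear equations do not contain $n$. They contain instead the
oscillation of the logarithm of the solution, which here can be of
order $T$. Sirakov and Souplet \cite{ss} obtain gradient bounds that
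are sharp in the size of the coefficients. We do not know of an
earlier determination of the growth in $n$, even for $\Delta f=Vf$
with bounded $V$. Theorem \ref{Tschr} gives it for $0\le V\le1$.

The closest earlier results concern Hamilton--Jacobi equations with
time dependent coefficients. For first order equations with a bounded
potential, Khanin, Khmelev and Sobolevskii \cite{kks} showed that the
largest speed of a minimizer has order $\ln T$ in the quadratic case.
Their example is a potential step that moves along a curve, and our
examples are built on this idea. Cardaliaguet \cite{card} and Cannarsa
and Cardaliaguet \cite{cc} derived H\"older estimates from reverse
H\"older inequalities for optimal paths; in the second order case
\cite{cc} assumes superquadratic growth. A first order example in
\cite{cc} makes travel cheap along a power curve, as our Example 1
does. The relation (\ref{alpha}) below is that of the sharp reverse
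H\"older inequality \cite{ds}.

Our coefficients do not depend on time, and our paths carry noise of
size $\sqrt n$. For the lower bounds we use the squared length of
$n-1$ factors as a clock. Reading time from a radial variable in high
dimension is an idea found in Perelman \cite{per} and Davey
\cite{davey}. The point here is to show that the optimal control does
not disturb this clock for a time almost of order $n$. For the upper
bounds we compare the optimal control with a delayed copy of itself.
This leaves the noise and the endpoint unchanged, so no constant
depending on $n$ appears.

Section 2 describes the model and the three classes of markets.
Section 3 treats the finite horizon, with the upper bounds in Theorem
\ref{Tup}, the examples in Theorem \ref{Tlow}, and the statements
(i)--(iii) in Theorem \ref{Tmain}. Section 4 treats the infinite
horizon and the Schr\"odinger equation. Several lemmas are proved in
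the appendix.

\section{Problem Formulation}

The market has a bank account $S_0$, $m\ge2$ risky securities and $n$
factors. With $W$ a Brownian motion in $\R^{m+n}$,
\begin{equation}\label{model}
\left\{
\begin{array}{lll}
dS_0(t)&=&S_0(t)\,r(X(t))\,dt,\\
dS_i(t)&=&S_i(t)\,[a_i(X(t))\,dt+\sigma_i(X(t))\,dW(t)],
\quad i=1,\dots,m,\\
dX(t)&=&\mu(X(t))\,dt+\Lambda\,dW(t),\qquad X(0)=x\in\R^n,
\end{array}
\right.
\end{equation}
where $\sigma_i$ is the $i$th row of $\sigma$. We make the following
assumptions.

\smallskip
\noindent{\bf (A1)} All coefficients are bounded. Moreover $a$, $\mu$
and $\sigma$ are Lipschitz, and $r>0$ is measurable.

\noindent{\bf (A2)} The matrix $\sigma\sigma^\top$ is uniformly
positive definite, and $\Lambda$ is constant with
$\Lambda\Lambda^\top=I$.
\smallskip

These are the standing assumptions of \cite{gs}, specialized to
constant $\Lambda$. The condition $\Lambda\Lambda^\top=I$ is then a
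choice of coordinates. No stability condition is imposed. Set
\[
\vartheta=\sigma^\top(\sigma\sigma^\top)^{-1}(a-r\bar1),\qquad
\Pi=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma,\qquad
R=\Lambda\Pi\Lambda^\top,
\]
where $\bar1=(1,\dots,1)^\top$. Thus $\vartheta$ is the market price
of risk. The eigenvalues of $R$ lie in $[0,1]$; they are the squared
canonical correlations between returns and factors. We write $|\cdot|$
for the Euclidean norm of a vector and the operator norm of a matrix.

\begin{definitions}
A strategy is an $\R^m$-valued process $h$, progressively measurable
for the filtration of $(S,X)$, with $E\int_0^T|h|^2dt<\infty$ for all
$T$. Its {\bf leverage} is
\[
\lev(h)=\operatorname*{ess\,sup}|\pi(t)|,\qquad
\pi(t)=\sigma(X(t))^\top h(t),
\]
taken with respect to $dt\otimes dP$ over the investment period.
\end{definitions}

The entries of $h$ are the fractions of wealth held in the risky
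securities. In our examples $\sigma\sigma^\top=I$, so that
$|\pi|=|h|$. Wealth satisfies
\[
dV=V\,[(r+\pi\cdot\vartheta)\,dt+\pi\cdot dW],\qquad V(0)=1.
\]
Fix $\theta>0$ and put $\gamma=\theta/2$, $q=\theta/(\theta+2)$. A
strategy is optimal for the finite or the infinite horizon problem if
it maximizes, respectively,
\[
J^T(h)=-\frac1\gamma\ln E\big[V(T)^{-\gamma}\big]
\qquad\text{or}\qquad
J(h)=\liminf_{T\to\infty}\frac{J^T(h)}{T}.
\]

\begin{definitions}
Fix $\varrho\in(0,1]$. The class $\cC_1(n)$ consists of the markets
with $n$ factors and any number of securities that satisfy (A1), (A2)
and
\begin{equation}\label{class}
\begin{gathered}
\sup r-\inf r\le1,\qquad|\vartheta|\le1,\qquad|\mu|\le1,\\
R\le\varrho^2I,\qquad|R(x)-R(x')|\le|x-x'|.
\end{gathered}
\end{equation}
The class $\cC_2(n)$ consists of those in which $R$ is constant, and
$\cC_3(n)$ of those in which $R$, $\mu$ and $\vartheta$ are constant.
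\end{definitions}

We shall use the numbers
\begin{equation}\label{alpha}
\beta=\varrho\sqrt q,\qquad\alpha=\frac{\beta}{1+\beta},\qquad
K=\frac1{1-\beta^2}=\frac{(1-\alpha)^2}{1-2\alpha}.
\end{equation}
Positive constants $c,C$, the constants implied by $O(\cdot)$ and
$\asymp$, and the meaning of ``large $N$'' depend only on $\theta$ and
$\varrho$. We always assume $n\ge8$.

\section{Finite Horizon Problem}

With $t$ denoting the time left to the horizon, the HJB equation is
\begin{equation}\label{hjb}
\partial_tu=\tfrac12\Delta u+B\cdot\nabla u
-\tfrac12\nabla u^\top Q\nabla u+U,
\end{equation}
where
\[
Q=\gamma(I-qR),\qquad B=\mu-q\Lambda\vartheta,\qquad
U=r+\frac{|\vartheta|^2}{\theta+2}.
\]
By a solution on $[0,T]$ we mean a function that lies in
$W^{1,2}_{p,loc}([0,T]\times\R^n)$ for all $p<\infty$, has bounded
gradient in $x$, and satisfies (\ref{hjb}) almost everywhere. Its
gradient is continuous. It\^o's formula holds for such functions along
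Brownian motion \cite[\S2.10]{krylov}, and hence also after an
equivalent change of measure.

\begin{lemma}\label{Lver}
Consider a market in $\cC_1(n)$.
\begin{itemize}
\item[(i)] Let $u$ be a solution on $[0,T]$. Let $\hat h$ be the
strategy with
\begin{equation}\label{opt}
\hat\pi(t)=\big[(1-q)\vartheta-q\,\Pi\Lambda^\top\nabla u(T-t,\cdot)
\big](X(t)),
\end{equation}
and let $\hat V$ be its wealth. There is an equivalent probability
$\hat P$, with a Brownian motion $\hat W$, under which $X$ has drift
$B-Q\nabla u$ and every strategy satisfies
\begin{gather}
\ln\frac{V(t)}{\hat V(t)}=\int_0^t(\pi-\hat\pi)\cdot d\hat W
-\frac12\int_0^t|\pi-\hat\pi|^2ds,\label{ratio}\\
E\big[V(T)^{-\gamma}e^{-\gamma u(0,X(T))}\big]
=e^{-\gamma u(T,x)}\,
\hat E\big[(V(T)/\hat V(T))^{-\gamma}\big].\label{value}
\end{gather}
\item[(ii)] There is a unique solution with $u(0,\cdot)=0$. For this
solution $\max J^T=u(T,x)$, and $\hat h$ is the only optimal strategy.
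\end{itemize}
\end{lemma}

This is a standard verification argument, recalled in the appendix.
The measure $\hat P$ is the myopic probability of \cite{gr}. The law
of $X(t)$ is equivalent to Lebesgue measure for $t>0$. Hence the
leverage of the optimal strategy is the essential supremum of the
feedback in (\ref{opt}) over $[0,T]\times\R^n$, whatever the initial
state. We write $\Lev_j(n,T)$ for its supremum over $\cC_j(n)$.

\subsection*{Upper bounds}

Subtracting $\inf U$ from $U$ does not change $\nabla u$. After this
normalization,
\begin{equation}\label{struct}
\begin{gathered}
\frac\gamma KI\le Q\le\gamma I,\qquad|Q(x)-Q(x')|\le\gamma|x-x'|,\\
|B|\le2,\qquad0\le U\le2.
\end{gathered}
\end{equation}
The upper bounds use only (\ref{struct}), with $B$ and $U$ measurable.
They apply to a solution $u$ in either of two settings.
\begin{itemize}
\item[(a)] $u(0,\cdot)=0$ and $N=\min(n,T)\ge8$. We extend the
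solution to $t<0$ by setting $u=0$ and $U=0$ there.
\item[(b)] $u$ does not depend on $t$, and $N=n$.
\end{itemize}
In both settings $u$ is defined for all $t\le T$. Put
\[
G=\ln N+\sup_{t\le T,\ x\in\R^n}|\nabla u(t,x)|.
\]

Equation (\ref{hjb}) is also the Bellman equation of an auxiliary
control problem, with running cost
\[
\cL(t,x,v)=\tfrac12(v-B)^\top Q^{-1}(v-B)+U.
\]
In this problem $W$ denotes a Brownian motion in $\R^n$. A control is
a progressively measurable process $v$ such that $\int_0^s|v|^2$ is a
bounded random variable for each $s$. Its path is
$Y(s)=x+\int_0^sv+W(s)$. It\^o's formula and completion of the square
give, for every bounded stopping time $\tau$,
\begin{equation}\label{dpp}
u(t,x)\le E\Big[\int_0^\tau\cL(t-s,Y(s),v(s))\,ds
+u(t-\tau,Y(\tau))\Big].
\end{equation}
Equality holds for the bounded feedback $v=B-Q\nabla u$, which we call
the optimal control from $(t,x)$. It exists as a weak solution, by
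Girsanov's theorem. In setting (a), the bound $\cL\ge0$ and the choice
$v=B$ give $0\le u(s,\cdot)\le2s$ for $s\ge0$. Using (\ref{dpp}) again,
we get
\begin{equation}\label{time}
0\le u(t+s,x)-u(t,x)\le2s,\qquad s\ge0.
\end{equation}

The next lemma controls the longest and the shortest scales. Its proof
is in the appendix. Part (i) is the only place where the dimension
enters.

\begin{lemma}\label{Lends}
Assume (\ref{struct}) and either (a) or (b).
\begin{itemize}
\item[(i)] The optimal control from any $(t,x)$ satisfies
$E\int_0^N|v|^2ds\le CN$.
\item[(ii)] $|\nabla u(t,x+\zeta)-\nabla u(t,x)|\le
CG^{3/2}|\zeta|^{1/2}$ for all $t,x,\zeta$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{Tup}
Assume (\ref{struct}) and either (a) or (b).
\begin{itemize}
\item[(i)] $|\nabla u|\le CN^\beta$.
\item[(ii)] If $Q$ is constant, then $|\nabla u|\le C\ln^2N$.
\item[(iii)] If $Q$ and $B$ are constant and $0\le U\le1$, then
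\[
|Q^{1/2}\nabla u|\le\sqrt2\,\ln N+C\ln\ln N.
\]
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} Write controls as $v=B(0)+w$. Then
\[
\cL=\tfrac12w^\top Q^{-1}w+\mathcal R,\qquad
|\mathcal R|\le C(1+|w|),
\]
and in case (iii) we have $\mathcal R=U\in[0,1]$. In case (i) put
$\|w\|^2=|w|^2/\gamma$, so that
$\|w\|^2\le w^\top Q^{-1}w\le K\|w\|^2$. In the other cases put
$\|w\|^2=w^\top Q^{-1}w$. Fix $(t,x)$, let $w$ and $Y$ belong to the
optimal control, and set
\[
\cE(s)=E\int_0^s\|w(\tau)\|^2d\tau.
\]
We know that $|w|\le CG$ and $\cE(N)\le CN$. For $0<s\le N$ we use two
competitors on $[0,s]$. Both end at $Y(s)$, so in (\ref{dpp}) only the
running costs have to be compared.

\smallskip
\noindent{\it The delay.} Let $p$ be positive, continuous, decreasing
and integrable on $(0,N]$, and put $\bar p(s)=s^{-1}\int_0^sp$. The
map $\tau\mapsto\bar p(s)^{-1}\int_0^\tau p$ is a concave increasing
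bijection of $[0,s]$. Its inverse $\phi$ therefore satisfies
$\phi(\tau)\le\tau$, and $\phi'=\bar p(s)/p(\phi)$ is bounded. Hence
$\tilde w(\tau)=\phi'(\tau)w(\phi(\tau))$ is adapted and bounded. A
change of variables gives
\begin{equation}\label{delay}
\int_0^s\tilde w=\int_0^sw,\qquad\int_0^s|\tilde w|=\int_0^s|w|,\qquad
E\int_0^s\|\tilde w\|^2=\bar p(s)\int_0^s\frac{d\cE}{p}.
\end{equation}

\noindent{\it The shift.} Start from $x+\zeta$ and use $w-\zeta/s$.
This path stays within distance $|\zeta|$ of $Y$.

\smallskip
\noindent{\it Proof of (i).} The delay with $p(\tau)=\tau^{-\alpha}$
gives
\[
\cE(s)\le\frac{Ks^{-\alpha}}{1-\alpha}\int_0^s\tau^\alpha d\cE(\tau)
+C\big(s+\sqrt{s\cE(s)}\big).
\]
Let $F(s)=\int_0^s\tau^{\alpha-1}\cE(\tau)\,d\tau$. The integral above
equals $s^\alpha\cE-\alpha F$, and $s^\alpha\cE=sF'$. Since
$K/(1-\alpha)=(1-\alpha)/(1-2\alpha)$, we obtain
\[
(1-\alpha)F\le sF'+Cs^\alpha\big(s+\sqrt{s\cE}\big).
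\]
Now $\sqrt{s\cE}\le(s/N)^\alpha\cE+(N/s)^\alpha s$, so
\[
(1-\alpha)F\le\big(1+C(s/N)^\alpha\big)sF'+CN^\alpha s.
\]
Divide by the factor in front of $sF'$. For $f=s^{\alpha-1}F$ the
result implies
\[
f'\ge-CN^{-\alpha}s^{\alpha-1}(f+N^{2\alpha}).
\]
We have $\int_0^NN^{-\alpha}s^{\alpha-1}ds=1/\alpha$ and
$f(N)\le N^{2\alpha-1}\cE(N)/\alpha\le CN^{2\alpha}$. Thus
$f\le CN^{2\alpha}$ on $(0,N]$. As $F(2s)\ge cs^\alpha\cE(s)$,
\[
\cE(s)\le CN^{2\alpha}s^{1-2\alpha},\qquad0<s\le N/2.
\]
In particular $\cE(N^{-\beta})\le CN^\beta$, by (\ref{alpha}).

Next use the shift with $|\zeta|\le1$ and $s=\eta N^{-\beta}$, where
$0<\eta\le1$. Since $Q^{-1}$ is Lipschitz and $\cE(s)\le CN^\beta$,
\begin{align}
u(t,x+\zeta)-u(t,x)
&\le C\Big(|\zeta|\cE+|\zeta|\sqrt{\cE/s}+\frac{|\zeta|^2}{s}
+s+\sqrt{s\cE}+|\zeta|\Big)\notag\\
&\le C\eta^{-1}N^\beta|\zeta|+C\sqrt\eta.\label{shift}
\end{align}
If $\sup|\nabla u|\le\ln N$ there is nothing to prove. Otherwise choose
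$(t,x)$ with $|\nabla u(t,x)|\ge G/2$, and let $\zeta$ have length
$c_0/G$ and the direction of this gradient. By Lemma \ref{Lends}(ii),
the left side of (\ref{shift}) is at least
$c_0/2-Cc_0^{3/2}\ge c_0/4$ for a small constant $c_0$. Choose the
constant $\eta$ so that the last term of (\ref{shift}) is at most
$c_0/8$. Then $G\le CN^\beta$.

\smallskip
\noindent{\it Proof of (ii) and (iii).} Use the delay with
$p=\ell$, where $\ell(\tau)=1+\ln(N/\tau)$. Then $\bar p=\ell+1$, and
(\ref{delay}) gives
\[
\cE(s)\le(\ell(s)+1)\int_0^s\frac{d\cE}{\ell}+Ms,
\]
with $M=CG$ in case (ii) and $M=2$ in case (iii). This time let
\[
F(s)=\int_0^s\frac{\cE(\tau)}{\tau\,\ell(\tau)^2}\,d\tau .
\]
Then $\int_0^sd\cE/\ell=\cE/\ell-F$, and the inequality becomes
$(\ell+1)F\le s\ell F'+Ms$. Equivalently, $(\ell F/s)'\ge-M/s$. Since
$F(N)\le\cE(N)\le CN$, integration over $[s,N]$ yields
\[
F(s)\le s\big(M+C/\ell(s)\big).
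\]
Apply this at $G^{-4}$. By the definition of $F$, some
$s\in[G^{-5},G^{-4}]$ satisfies
\[
\frac{\cE(s)}{s}\le\frac{M+C/\ln N}{1-1/G}\,\ell(s)^2 .
\]
For this $s$ the shift gives
\[
u(t,x+\zeta)-u(t,x)\le\|\zeta\|\sqrt{\cE(s)/s}
+\frac{\|\zeta\|^2}{2s}+C(Ms+|\zeta|).
\]
Take $\|\zeta\|=s\sqrt M$, which is at most $CG^{-3}$. By Lemma
\ref{Lends}(ii), the left side is at least
$\nabla u(t,x)\cdot\zeta-C|\zeta|$. Divide by $\|\zeta\|$ and maximize
over the direction of $\zeta$ to get
\begin{equation}\label{closing}
|Q^{1/2}\nabla u(t,x)|\le
\Big(\frac{M+C/\ln N}{1-1/G}\Big)^{1/2}(1+\ln N+5\ln G)+C\sqrt M .
\end{equation}
Hence $G\le C\sqrt M(\ln N+\ln G)$. In case (ii) this gives
$G\le C\ln^2N$. In case (iii) it gives $\ln N\le G\le C\ln N$, and we
substitute these bounds in (\ref{closing}). \hfill$\Box$

\subsection*{Examples}

Let $N=\min(n,T)$ be large. Write $x=(z,y)\in\R\times\R^d$ with
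$d=n-1$, and put
\[
L=\ln N,\qquad H=N/L^4,\qquad\eps=L^{-3},\qquad D=L^8.
\]
Each example is specified by two correlations
$\varrho_0\ge\varrho_1$, a drift $b\in[0,1]$ and a function $p$ on
$(0,H]$. We write $\kappa_i=\gamma(1-q\varrho_i^2)$, and $c_1$ is a
small constant.
\[
\begin{array}{c|c|c|c|l}
\text{Example}&\varrho_0&\varrho_1&b&p(s)\\ \hline
1&\varrho&\varrho/L&0&c_1(H/s)^{\alpha-1/L}\\[2pt]
2&\varrho&\varrho&\min(1,\sqrt{\kappa_0/2})&c_1(1+\ln(H/s))^2\\[2pt]
3&\varrho&\varrho&0&\sqrt{2\kappa_0(1-L^{-1}\ln L)}\,\ln^+\frac{H}{4s}
\end{array}
\]
In Example 3 we also allow $\varrho_0=\varrho_1=0$; this variant is
used only in Theorem \ref{Tschr}. Set $p=0$ after $H$, and define
\begin{gather*}
\xi(s)=\int_0^sp,\qquad\Xi(y)=\xi(|y|^2/d),\\
\chi(x)=\min\big\{1,\tfrac14(z-\Xi(y))^+\big\},\qquad
\omega=(1-\chi)\arccos\varrho_0+\chi\arccos\varrho_1 .
\end{gather*}
The market has $r=2-\chi$, $\mu=(b\chi,0,\dots,0)$,
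$\Lambda=(I_n\ \,0)$, and two securities
\begin{equation}\label{example}
\frac{dS_1}{S_1}=r\,dt+\cos\omega\,dW_1+\sin\omega\,dW_{n+1},\qquad
\frac{dS_2}{S_2}=r\,dt+dW_{n+2}.
\end{equation}
Like a bond, the first security tends to gain when the interest rate
falls. The second is present only to have $m\ge2$. The properties of
$p$ that we need involve
\[
\Gamma(s)=\frac1{2\kappa_1}\int_0^s\big((1+\eps)p-b\big)^2 .
\]

\begin{lemma}\label{Lprof}
For small $c_1$ and large $N$, each example has the following
properties.
\begin{itemize}
\item[(i)] On $(0,H]$ the function $p$ is nonincreasing,
$p(s)\le C\sqrt{H/s}$ and $\xi(s)\ge cs$.
\item[(ii)] $\Gamma(H)\le H/2$, and for $1/H\le s\le H$,
\[
\Gamma(s)\le s+(1-4\eps)\frac{\xi(s)^2}{2\kappa_0s}.
\]
\item[(iii)] Define $s_*$ by $\xi(s_*)=D/\eps$, and put
$p_*=\xi(s_*)/s_*$. Then $\xi(s)^2/s\ge p_*D/\eps$ on $[s_*,H]$. In
Examples 1, 2 and 3 respectively,
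\[
p_*\asymp(N/L^{15})^\beta,\qquad p_*\asymp L^2,\qquad
p_*=\sqrt{2\kappa_0}\,L+O(\ln L).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{Lclock}
Let $(W^z,W^y)$ be a Brownian motion in $\R\times\R^d$. For large $N$,
with probability at least $1-N^{-2}$,
\begin{equation}\label{clock}
|\Xi(W^y(s))-W^z(s)-\xi(s)|<\tfrac\eps2\,(\xi(s)+D)
\end{equation}
for all $s\le H$.
\end{lemma}

Both lemmas are proved in the appendix. By Lemma \ref{Lprof}(i), $\Xi$
has a Lipschitz constant
\[
\delta\le C\sqrt{H/d}\le CL^{-2}.
\]
So $\chi$ is $\frac12$-Lipschitz and $\omega$ is $1$-Lipschitz. We
have $\sigma\sigma^\top=I$, $\vartheta=0$ and
$R=\operatorname{diag}(\cos^2\omega,0,\dots,0)$. Thus Example $j$
belongs to $\cC_j(n)$. The normalized equation is
\begin{equation}\label{exeq}
\partial_tu=\tfrac12\Delta u+b\chi u_z-\tfrac12\kappa u_z^2
-\tfrac\gamma2|\nabla_yu|^2+1-\chi,
\end{equation}
with $u(0,\cdot)=0$. Here $\kappa=\gamma(1-q\cos^2\omega)$ is a
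nondecreasing function of $\chi$, running from $\kappa_0$ to
$\kappa_1$. We consider $u$ for all $t\ge0$. The optimal strategy is
\begin{equation}\label{exopt}
\hat h=(-q\,u_z\cos\omega,\ 0).
\end{equation}

\begin{lemma}\label{Lmono}
The solution of (\ref{exeq}) satisfies
\[
u_z\le0,\qquad|\nabla_yu|\le\delta|u_z|,\qquad
u(t,z+\xi(H),y)\le u(t,z,y')\quad\text{for all }y,y'.
\]
\end{lemma}

\noindent{\bf Proof:} Let $\zeta=(\zeta^z,\zeta^y)$ satisfy
$\zeta^z\ge\min(\delta|\zeta^y|,\xi(H))$. Then
$\chi(\cdot+\zeta)\ge\chi$. Where $u_z\le1$, the right side of
(\ref{exeq}) is nonincreasing in $\chi$. So on an interval $[0,t_0]$
on which $u_z\le1$, the function $u(t,x+\zeta)-u(t,x)$ is a bounded
subsolution of a linear equation with bounded drift and zero initial
data. Hence $u(t,\cdot+\zeta)\le u(t,\cdot)$ there, and in particular
$u_z\le0$. By the $W^{1,2}_p$ estimates, $\nabla u$ is uniformly
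continuous on every strip $[0,t_1]\times\R^n$. The interval can
therefore be extended indefinitely. The three assertions follow by
choosing $\zeta$. \hfill$\Box$

\begin{theorem}\label{Tlow}
Let $x_0=(-D,0)$ and $x_1=(2\eps D,0)$. In each example, for large $N$
and all $t\ge H$,
\begin{equation}\label{slope}
\frac{u(t,x_0)-u(t,x_1)}{|x_0-x_1|}\ge(1-5\eps)\frac{p_*}{\kappa_0}.
\end{equation}
\end{theorem}

\noindent{\bf Proof:} Let $v=(v^z,v^y)$ be the optimal control from
$(t,x_0)$, let $Y=(Y^z,Y^y)$ be its path, and put $A(s)=\int_0^sv^z$.
By Lemma \ref{Lmono},
\begin{equation}\label{cone}
v^z=b\chi-\kappa u_z\ge\kappa_0|u_z|,\qquad
|v^y|=\gamma|\nabla_yu|\le K\delta v^z .
\end{equation}
Let $\tau$ be the first time $s$ at which (\ref{clock}) fails, or
$s=H$, or
\begin{equation}\label{hit}
A(s)=(1-\eps)(\xi(s)+D).
\end{equation}
By (\ref{cone}), $|\Xi(Y^y)-\Xi(W^y)|\le K\delta^2A$, and
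$K\delta^2\le CL^{-4}\le\eps/2$. Therefore
\begin{equation}\label{clock2}
|\Xi(Y^y)-W^z-\xi|\le\eps(\xi+D)\quad\text{on }[0,\tau].
\end{equation}

From $x_1$ use the control $((1+\eps)p,v^y)$ with the same Brownian
motion, and call its path $\tilde Y$. Then $\tilde Y^y=Y^y$. On
$[0,\tau]$, (\ref{clock2}) gives
\begin{align*}
Y^z-\Xi(Y^y)&\le-D+(1-\eps)(\xi+D)-\xi+\eps(\xi+D)=0,\\
\tilde Y^z-\Xi(Y^y)&\ge2\eps D+(1+\eps)\xi-\xi-\eps(\xi+D)=\eps D\ge4.
\end{align*}
So $\chi(Y)=0$ and $\chi(\tilde Y)=1$ on $[0,\tau]$. Also
$u(t-\tau,\tilde Y(\tau))\le u(t-\tau,Y(\tau))$, because $u_z\le0$.
Apply (\ref{dpp}) to both paths and subtract. The costs of $v^y$
cancel, and $\int_0^\tau(v^z)^2\ge A(\tau)^2/\tau$. Hence
\[
u(t,x_0)-u(t,x_1)\ge E\,\Theta,\qquad
\Theta=\tau+\frac{A(\tau)^2}{2\kappa_0\tau}-\Gamma(\tau).
\]

We always have $\Theta\ge-H/2$. If $\tau=H$, then $\Theta\ge H/2$. If
(\ref{hit}) holds at $\tau<1/H$, then again
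$\Theta\ge cD^2H-H/2\ge H/2$. If (\ref{hit}) holds at $\tau\ge1/H$,
then Lemma \ref{Lprof}(ii) gives
\[
\kappa_0\Theta\ge\eps\frac{\xi(\tau)^2}{\tau}
+(1-\eps)^2D\frac{\xi(\tau)}{\tau}\ge(1-\eps)^2Dp_* .
\]
For the last step, use the second term and the concavity of $\xi$ when
$\tau\le s_*$, and use the first term and Lemma \ref{Lprof}(iii) when
$\tau\ge s_*$. Since $\beta<1$, we have $H/2\ge Dp_*/\kappa_0$ for
large $N$. So $\kappa_0\Theta\ge(1-\eps)^2Dp_*$ outside an event of
probability at most $N^{-2}$, and
$E\,\Theta\ge(1-3\eps)Dp_*/\kappa_0$. Finally,
$|x_0-x_1|=(1+2\eps)D$. \hfill$\Box$

\begin{theorem}\label{Tmain}
Let $\theta>0$, $\varrho\in(0,1]$ and
$\beta=\varrho\sqrt{\theta/(\theta+2)}$. For large $N=\min(n,T)$,
\begin{gather*}
\frac{cN^\beta}{\ln^{16}N}\le\Lev_1(n,T)\le CN^\beta,\qquad
\Lev_2(n,T)\asymp\ln^2N,\\
\Lev_3(n,T)=\frac{2\beta}{\sqrt{(\theta+2)(1-\beta^2)}}\,\ln N
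+O(\ln\ln N).
\end{gather*}
\end{theorem}

\noindent{\bf Proof:} By (\ref{opt}), (\ref{class}) and
(\ref{struct}),
\[
|\hat\pi|\le1+q\varrho|\nabla u|
\le1+q\varrho\sqrt{K/\gamma}\,|Q^{1/2}\nabla u|.
\]
The upper bounds follow from Theorem \ref{Tup}, because
$q\varrho\sqrt{2K/\gamma}$ equals the stated coefficient of $\ln N$.
In the examples $T\ge H$. By (\ref{exopt}), (\ref{slope}) and the
continuity of $u_z$,
\[
\lev(\hat h)\ge(1-5\eps)\,q\varrho_1p_*/\kappa_0,\qquad
\kappa_0=\gamma/K.
\]
Lemma \ref{Lprof}(iii) now gives the lower bounds. \hfill$\Box$

\section{Infinite Horizon Problem}

Over an infinite horizon optimal strategies are far from unique, so we
ask for the least leverage with which optimality can be reached. We
first let the horizon tend to infinity in the examples, taken with
$N=n$. The proof of the following lemma is in the appendix.

\begin{lemma}\label{Lstat}
In each example, for large $n$, equation (\ref{exeq}) has a time
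independent solution $\bar u\in C^2(\R^n)$ that satisfies
(\ref{slope}) and
\[
\limsup_{|x|\to\infty}|\nabla\bar u(x)|\le C.
\]
\end{lemma}

\begin{theorem}\label{Tinf}
Let $n$ be large and let the initial state be arbitrary.
\begin{itemize}
\item[(i)] Every market in $\cC_1(n)$ has an optimal strategy for the
infinite horizon problem with leverage at most $Cn^\beta$. Every
market in $\cC_2(n)$ has one with leverage at most $C\ln^2n$.
\item[(ii)] There is a market in $\cC_1(n)$ in which every optimal
strategy has leverage at least $cn^\beta/\ln^{16}n$. There is a market
in $\cC_2(n)$ in which every optimal strategy has leverage at least
$c\ln^2n$. Both markets have exponentially ergodic factors and a
stationary optimal strategy.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} (i) We divide the initial wealth among a family
of strategies, as in Cover \cite{cover}. Let $h^k$ be optimal for the
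horizon $k\ge1$ and hold the bank account afterwards, and let $V^k$ be
its wealth. The feedback for a shorter horizon is a final segment of
that for a longer one. So by Theorem \ref{Tmain} all the $h^k$ obey
the stated bound on leverage. In particular
$E\sup_{t\le T}V^k(t)^2$ is bounded in $k$, and the wealth equations
may be summed. Thus
\[
V=\sum_{k\ge1}\frac{V^k}{k(k+1)}\quad\text{is the wealth of}\quad
h=\sum_{k\ge1}\frac{V^k}{k(k+1)V}\,h^k .
\]
This is a convex combination of the $h^k$, so it obeys the same bound.
For $k=\lfloor T\rfloor$ we have $V(T)\ge V^k(k)/(k(k+1))$. With $u$
as in Lemma \ref{Lver}(ii), (\ref{time}) gives
\[
J^T(h)\ge u(k,x)-2\ln(T+1)\ge u(T,x)-o(T).
\]
Since $u(T,x)=\max J^T$, the strategy $h$ is optimal.

(ii) Take $\bar u$ from Example 1 or Example 2. By Lemma \ref{Lstat}
and (\ref{exeq}), there is $R_0\ge n$ such that
\[
|\nabla\bar u(x)|+|\Delta\bar u(x)|+|\bar u(x)|/|x|\le C
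\qquad\text{for }|x|\ge R_0 .
\]
Let $\psi(x)=\psi_0(|x|/R_0)$, where $\psi_0$ is a fixed smooth
function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. Put
\begin{gather*}
u_1=\psi\bar u,\qquad\mu_1=\psi\mu-(1-\psi)\frac{x}{|x|},\\
U_1=-\tfrac12\Delta u_1-\mu_1\cdot\nabla u_1
+\tfrac12\nabla u_1^\top Q\nabla u_1 .
\end{gather*}
For $|x|\le R_0$ we have $U_1=1-\chi$. Elsewhere $|U_1|\le C$, because
$|\nabla\psi|\le C/R_0$ and $|\Delta\psi|\le Cn/R_0^2$. The function
$U_1$ has compact support. It is Lipschitz, since $\Delta\bar u$ is
locally Lipschitz by (\ref{exeq}).

Choose a constant $\lambda\in(0,1]$ with $\lambda^2|U_1|\le1/2$.
Consider the market (\ref{example}) with angle $\omega(\lambda x)$,
factor drift $\lambda\mu_1(\lambda x)$ and interest rate
$1+\lambda^2U_1(\lambda x)$. It belongs to $\cC_1(n)$ or $\cC_2(n)$,
respectively. Its factor drift equals $-\lambda x/|x|$ outside a ball,
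so the factors are exponentially ergodic. Its HJB equation has the
solution
\[
u(t,x)=t+u_1(\lambda x).
\]
The strategy $\hat h$ of Lemma \ref{Lver}(i) is stationary, with a
continuous feedback $\hat\pi(x)$. By (\ref{slope}),
\begin{equation}\label{big}
\max_x|\hat\pi(x)|\ge c\varrho_1p_* .
\end{equation}

Since $u_1$ is bounded, (\ref{value}) shows that every strategy
satisfies
\[
J(h)=1-\limsup_{T\to\infty}\frac1{\gamma T}
\ln\hat E\big[(V(T)/\hat V(T))^{-\gamma}\big].
\]
By (\ref{ratio}), $\hat E[V(T)/\hat V(T)]\le1$. Jensen's inequality
then gives $J(h)\le1=J(\hat h)$. Now suppose that
$l=\lev(h)<\max|\hat\pi|$. The stochastic integral in (\ref{ratio})
has mean zero, so Jensen's inequality gives
\[
J(h)\le1-\limsup_{T\to\infty}\frac1{2T}\,
\hat E\int_0^T\big[(|\hat\pi(X(t))|-l)^+\big]^2dt .
\]
Under $\hat P$ the drift of $X$ is bounded, does not depend on time,
and still equals $-\lambda x/|x|$ outside a ball. So $X$ is positive
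recurrent, and its invariant law charges every nonempty open set. It
follows that $J(h)<1$. Thus every optimal strategy has leverage at
least $\max|\hat\pi|$, and we conclude by (\ref{big}) and Lemma
\ref{Lprof}(iii). \hfill$\Box$

\medskip
When $Q$ is a constant multiple of the identity, the stationary
equation is the logarithmic transform of a linear one. This gives the
following form of the Cheng--Yau estimate.

\begin{theorem}\label{Tschr}
As $n\to\infty$,
\[
\sup\Big\{\frac{|\nabla f(0)|}{f(0)}:\ f\in C^2(\R^n),\ f>0,\
0\le\Delta f\le f\Big\}=\ln n+O(\ln\ln n).
\]
\end{theorem}

\noindent{\bf Proof:} Take $\theta=1$ and $\varrho=1$. For such an
$f$, the function $u=-2\ln f$ is a time independent solution of
(\ref{hjb}) with $Q=\frac12I$, $B=0$ and $U=\Delta f/f\in[0,1]$. Its
gradient is bounded, by Harnack's inequality and the interior gradient
estimate on unit balls. Since
$|Q^{1/2}\nabla u|=\sqrt2\,|\nabla f|/f$, the upper bound follows from
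Theorem \ref{Tup}(iii).

For the lower bound, use Example 3 with $\varrho_0=\varrho_1=0$, so
that $\kappa\equiv\gamma=\frac12$. Then $f=e^{-\bar u/2}$ satisfies
$\Delta f=(1-\chi)f$. By (\ref{slope}), at some point
\[
|\nabla f|/f\ge(1-5\eps)p_*=\ln n+O(\ln\ln n).
\]
Translate this point to the origin. \hfill$\Box$

\begin{remark}
In Example 1 with $T\ge n$, the coefficients, their Lipschitz
constants and $\partial_tu$ are bounded independently of $n$. Hence
the constant $K_n$ in (\ref{bern}) is at least $n^{2\beta-o(1)}$ when
$k$ is independent of $n$. For $\varrho=1$, the exponent $2\beta$
tends to $2$ as $\theta\to\infty$.
\end{remark}

\begin{remark}
Leverage has been measured in the supremum norm, and the states at
which we exhibit large positions may be visited very rarely. Theorem
\ref{Tinf}(ii) says that a lower cap on leverage strictly reduces the
growth rate. It does not say that the loss is large.
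\end{remark}

\section{Conclusion}

For factor models with constant factor volatility and the bounds
(\ref{class}), the worst-case optimal leverage is governed by the
smaller of the number of factors and the horizon. It grows like a
logarithm of this number when only the interest rate varies, like the
square of a logarithm when the drifts vary too, and like a power when
the correlations vary. In the last case our bounds differ by a power
of the logarithm. The lower bounds apply to any larger class of
markets, but we have not proved upper bounds for state dependent
factor volatility.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{Lver}.} (i) By It\^o's formula and
(\ref{hjb}),
\[
\exp\big(-\gamma[\ln\hat V(t)+u(T-t,X(t))-u(T,x)]\big)
\]
is the stochastic exponential of
$-\gamma\int(\hat\pi+\Lambda^\top\nabla u)\cdot dW$. The integrand is
bounded. Take the value at $T$ as the density of $\hat P$; this gives
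(\ref{value}). Under $\hat P$ the drift of $X$ is
$\mu-\gamma\Lambda\hat\pi-\gamma\nabla u=B-Q\nabla u$. Since
$\pi=\Pi\pi$ and
$\vartheta-\gamma\hat\pi-\gamma\Pi\Lambda^\top\nabla u=\hat\pi$, the
drift of $\ln V$ is $r+\pi\cdot\hat\pi-\frac12|\pi|^2$. This gives
(\ref{ratio}).

(ii) For existence we may assume $T\ge8$ and (\ref{struct}). If $B$,
$Q$ and $U$ are smooth with bounded derivatives, the Cauchy problem
with zero data has a bounded classical solution with bounded gradient
\cite[Chapter V, Theorem 8.1]{lsu}. In general we mollify the
coefficients, which preserves (\ref{struct}). The a priori bounds
(\ref{time}) and Theorem \ref{Tup}(i) do not rely on the present
lemma, and they hold uniformly for the approximations. By the
$W^{1,2}_p$ estimates, a subsequence converges to a solution.

By (\ref{ratio}), $V/\hat V$ is a $\hat P$-supermartingale. So the
expectation on the right of (\ref{value}) is at least $1$, with
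equality only if $V(T)=\hat V(T)$. In that case $V/\hat V$ is a
martingale with terminal value $1$, hence constant, and $\pi=\hat\pi$
almost everywhere. Thus $u$ is the value function, and both uniqueness
statements follow. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{Lends}.} Let $P_s=e^{s\Delta/2}$.

(i) Put $I_N=E\int_0^N|v|^2ds$. Equality in (\ref{dpp}) gives
\begin{equation}\label{energy}
cI_N\le CN+u(t,x)-E\,u(t-N,Y(N)).
\end{equation}
In setting (a) with $N=T$ we have $0\le u\le2N$, and the claim
follows. So let $N=n$. Put $\nu=\gamma/(2K)$ and $k=4K$. By
(\ref{struct}),
\[
-\tfrac{k\nu}2|\nabla u|^2-C\le\partial_tu-\tfrac12\Delta u
\le-\tfrac\nu2|\nabla u|^2+C .
\]
Thus $(\partial_t-\frac12\Delta)e^{-\nu u}\ge-Ce^{-\nu u}$ and
$(\partial_t-\frac12\Delta)e^{-k\nu u}\le Ce^{-k\nu u}$. These
functions and their gradients grow at most exponentially in $x$. Using
also (\ref{time}), we find that $g=e^{-\nu u(t,\cdot)}$ satisfies
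\begin{equation}\label{subsup}
P_sg\le e^{Cs}g,\qquad g^k\le e^{Cs}P_s(g^k),\qquad s>0.
\end{equation}

Let $A=\sup_yg(y)e^{-|y|^2/n}$, which is finite, and take
$s=n/(4k^2)$. For $y,y'\in\R^n$,
\begin{gather*}
g(y')^k\le A^{k-1}e^{(k-1)|y'|^2/n}g(y'),\\
2k^2|y-y'|^2+k|y|^2\ge(k-\tfrac12)|y'|^2 .
\end{gather*}
Insert these in the second inequality of (\ref{subsup}):
\begin{align*}
g(y)^ke^{-k|y|^2/n}
&\le e^{Cn}A^{k-1}(2\pi s)^{-n/2}\int e^{-|y'|^2/(2n)}g(y')\,dy'\\
&=e^{Cn}A^{k-1}(2k)^nP_ng(0).
\end{align*}
Take the supremum over $y$ and use the first inequality of
(\ref{subsup}). This gives $A\le e^{Cn}g(0)$. The origin was
arbitrary, so $u(t,x)-u(t,y)\le Cn$ whenever $|x-y|\le n$. Subdividing
a segment, we get
\[
u(t,x)-u(t,y)\le C(n+|x-y|)\qquad\text{for all }x,y.
\]
Since $E|Y(n)-x|\le n+\sqrt{nI_n}$, (\ref{energy}) and (\ref{time})
give $I_n\le C(n+\sqrt{nI_n})$. Hence $I_n\le Cn$.

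(ii) The function $f=\partial_tu-\frac12\Delta u$ is bounded by
$CG^2$, and
\[
u(t)=P_su(t-s)+\int_0^sP_\tau f(t-\tau)\,d\tau .
\]
In every dimension, $|\nabla P_s\varphi|\le s^{-1/2}\sup|\varphi|$.
Apply this to $f$ and to the directional derivatives of $u(t-s)$:
\[
|\nabla u(t,x+\zeta)-\nabla u(t,x)|\le
G|\zeta|s^{-1/2}+CG^2s^{1/2}.
\]
Now take $s=|\zeta|/G$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{Lprof}.} Part (i) follows from the
formulas for $p$ and the concavity of $\xi$. Write
$\bar p(s)=\xi(s)/s$. We verify (ii) in each example.

{\it Example 1.} Let $\alpha'=\alpha-1/L$ and
$k(\alpha')=(1-\alpha')^2/(1-2\alpha')$. Then
$\int_0^sp^2=k(\alpha')\xi^2/s$. Since $k(\alpha)=K$ and
$k'(\alpha)>0$, we have $k(\alpha')\le K(1-c/L)$. Also
$\kappa_1\ge K\kappa_0(1-L^{-2})$. Hence
\[
\Gamma(s)\le\frac{(1+\eps)^2(1-c/L)}{1-L^{-2}}\,
\frac{\xi^2}{2\kappa_0s}\le(1-4\eps)\frac{\xi^2}{2\kappa_0s}.
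\]
In particular $\Gamma(H)\le Cc_1^2H\le H/2$.

{\it Example 2.} Let $\ell=1+\ln(H/s)$. Direct integration gives
\[
\bar p=c_1(\ell^2+2\ell+2),\qquad
\frac1s\int_0^sp^2-\bar p^2=c_1^2(4\ell^2+16\ell+20)\le10c_1\bar p .
\]
If $c_1\le b/20$, it follows that
\[
2\kappa_0\Gamma(s)/s\le(1+3\eps)\bar p^2-b\bar p+\kappa_0/2 .
\]
For $s\ge1/H$ we have $7\eps\bar p\le C/L\le b$. Therefore
$\Gamma(s)\le s/4+(1-4\eps)\xi^2/(2\kappa_0s)$. As $\xi(H)=5c_1H$,
this also gives $\Gamma(H)\le H/2$ for small $c_1$.

{\it Example 3.} Let $\eta=L^{-1}\ln L$, $c_2^2=2\kappa_0(1-\eta)$ and
$H_1=H/4$. For $s\le H_1$ we have $\int_0^sp^2=\xi^2/s+c_2^2s$. For
$s\ge H_1$ we have $\xi=c_2H_1$ and
$\int_0^sp^2=2c_2^2H_1\le\xi^2/s+c_2^2s$. So
\[
\Gamma(s)\le(1+3\eps)\Big(\frac{\xi^2}{2\kappa_0s}+(1-\eta)s\Big).
\]
For $s\ge1/H$ we have $\eps(1+\bar p^2)\le C/L=o(\eta)$, which gives
the required inequality. Finally,
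$\Gamma(H)=(1+\eps)^2(1-\eta)H/2\le H/2$.

We turn to (iii), where $\xi(s_*)=L^{11}$. In Example 1,
\[
p_*\asymp(H/L^{11})^{\alpha'/(1-\alpha')},\qquad
\frac{\alpha'}{1-\alpha'}=\beta+O(1/L).
\]
In Examples 2 and 3, $1\le s_*\le CL^{11}$, so
$\ln(H/s_*)=L+O(\ln L)$. This gives the stated sizes of $p_*$. In all
the examples $2p\ge\bar p$ on an interval $(0,cH]$, so $\xi^2/s$ is
nondecreasing there. Its value at $s_*$ is $L^{11}p_*=o(H)$. On
$[cH,H]$ it is at least a constant times $H$, by (i). \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{Lclock}.} A real Brownian motion
ever reaches the line $a_1s+a_2$, where $a_1,a_2>0$, with probability
$e^{-2a_1a_2}$. Since $\xi(s)\ge cs$ and $\eps^2D=L^2$, we have
$|W^z|<\frac\eps4(\xi+D)$ on $[0,H]$ outside an event of probability
$2e^{-cL^2}$.

The process $M(s)=|W^y(s)|^2-sd$ is a martingale, and
$Ee^{\lambda M(s)/s}\le e^{2\lambda^2d}$ for $|\lambda|\le1/4$. By
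Doob's inequality,
\[
P\Big(\sup_{\tau\le s}|M(\tau)|\ge\eps sd/8\Big)\le2e^{-\eps^2d/512}.
\]
Apply this at $s=2^j/H$ for $0\le j\le\lceil2\log_2H\rceil$. Outside
an event of probability $CLe^{-\eps^2d/512}$, we obtain
\[
\frac{|W^y(s)|^2}{d}\le\frac2H\ \text{ on }[0,1/H],\qquad
\Big|\frac{|W^y(s)|^2}{d}-s\Big|\le\frac{\eps s}4\ \text{ on }[1/H,H].
\]
On the first interval, $|\Xi(W^y)-\xi|\le\xi(2/H)\le C<\eps D/4$. On
the second, $|\Xi(W^y)-\xi|\le\eps\xi/4$, because $\xi$ is concave and
nondecreasing with $\xi(0)=0$. As $d\ge N-1$, the exceptional
probabilities add up to less than $N^{-2}$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{Lstat}.} Let $u$ solve (\ref{exeq})
with zero initial data. Under the feedback $v=(b\chi+\eta,0)$, with
$\eta>0$, we have $Y^z\to+\infty$ and hence $\chi(Y)\to1$. By
(\ref{dpp}), $\limsup u(t,0)/t\le\eta^2/(2\kappa_0)$. So
$u(t,0)=o(t)$, and there are $t_k\to\infty$ with
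$u(t_k+k,0)-u(t_k,0)\le1/k$.

By (\ref{time}), Theorem \ref{Tup} and interior parabolic estimates, a
subsequence of $u(t_k+\cdot,\cdot)-u(t_k,0)$ converges locally to a
classical solution $\bar u$ on $\R\times\R^n$ with bounded gradient.
It is nondecreasing in $t$, and $\bar u(t,0)=0$ for $t\ge0$. For
$s>0$, the nonnegative function $\bar u(t+s,x)-\bar u(t,x)$ solves a
linear equation with bounded drift and vanishes at $(t,0)$ for all
$t\ge0$. By the strong maximum principle it vanishes identically. Thus
$\bar u$ does not depend on time. It inherits (\ref{slope}) and the
conclusions of Lemma \ref{Lmono}. The last of these, with the gradient
bound, gives
\begin{equation}\label{osc}
\sup_{z,y,y'}|\bar u(z,y)-\bar u(z,y')|<\infty .
\end{equation}

Now let $|x_k|\to\infty$. The function $\Xi$ is constant outside a
ball. So, along a subsequence, $\chi(x_k+\cdot)$ converges locally to
a function of $z$ alone. By Schauder estimates we may assume that
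$\bar u(x_k+\cdot)-\bar u(x_k)$ converges in $C^2_{loc}$ to a solution
$u_\infty$ of the limiting equation. It satisfies (\ref{osc}).

For $\zeta=(0,\zeta^y)$, the function
$\varphi=u_\infty(\cdot+\zeta)-u_\infty$ is bounded and solves a
linear elliptic equation with bounded drift and no zero order term.
Suppose that $\sup\varphi>0$. Translate along a maximizing sequence
and pass to the limit once more. By the strong maximum principle, the
new limit increases by $\sup\varphi$ under every shift by $\zeta$.
This contradicts (\ref{osc}). Hence $\varphi\le0$ for every such
$\zeta$, and $u_\infty$ depends on $z$ alone.

Its derivative $g$ is defined on all of $\R$ and satisfies
$g'\ge\kappa_0g^2-2|g|-2$. If $|g|$ exceeded a suitable constant $C$
at some point, then $g$ would blow up at a finite point to its right
or to its left. So $|g|\le C$, and along the subsequence
$|\nabla\bar u(x_k)|\to|g(0)|\le C$. \hfill$\Box$

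\end{document}
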